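# Limits of Distributed Circumnavigation Control with Dynamic Spacing for a Multi-robot System under Wear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic spacing is meant to keep a target entrapped while the robots around it wear out. This paper shows that, in a large team, the adaptation itself can open holes in the formation. Suppose that each of $n$ equally spaced robots may lose a fraction $\varepsilon$ of its utility, once, at a worst-case time. The desired gaps then grow by a factor of at most $1/(1-\varepsilon)$. The growth factor of the actual gaps nevertheless tends to infinity with $n$ under every fixed Lipschitz law of finite range that converges on circles of all radii and whose internal states settle to functions of local data. Among convergent, memoryless, monotone and scale-invariant nearest-neighbour laws shared by all robots, the least possible factor is $n^{\Theta(\varepsilon)}$. A power law persists if each robot is tuned individually, provided that gain times settling time is polynomial in $n$. Finally, a law that stores one scalar per robot, and knows $\varepsilon$ but not $n$, attains the asymptotically optimal factor $1/(1-\varepsilon)$.

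## 1 Introduction

In circumnavigation control, a team of robots circles a target and keeps a desired spacing. Distributed laws are known for equal spacing in 3D space [3] and for any fixed spacing on a circle [2]. Yao, Luo, Lu and Xiao [1] let the spacing follow the robots' *utilities*, such as their maximum speeds, so that the team can compensate for worn or damaged members. Their law preserves the order of the robots and converges, for any team size, once the utilities stop changing. However, a hostile target needs only one moment to flee. What matters for entrapment is how large a gap can become during the adaptation, and whether some local law keeps it bounded as the team grows.

Several limits of local control are known, including string instability [4], loss of coherence [5] and loss of stability with network size [6]. They concern linear time-invariant systems. The work closest to ours is in probability theory. Under a law such as that of [1], the gaps evolve like the distribution of a time-inhomogeneous random walk, and bounding them is the stability problem of [7]. Oscillating weights can destroy Gaussian estimates for such walks [8], while increasing weights preserve them [9]. Gurel-Gurevich, Peres and Zeitouni [10] showed that controlling the variance of a martingale can concentrate it by a polynomial factor, and Armstrong and Zeitouni [11] identified the exponent. This is the effect studied here, for one particular linear law and unrestricted variation of the weights. All these studies prescribe the dynamics. We let the designer choose the law first, and it may be nonlinear. To our knowledge, no earlier lower bound of this kind holds over such a class of laws.

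In this study, each robot may lose a fraction $\varepsilon$ of its utility once. The *amplification* $A_n$ is the worst-case factor by which a gap grows. The contribution is threefold.

1. Consider a Lipschitz law of any finite range, with finitely many internal states per robot, that is the same for all robots and team sizes. If it converges on circles of all radii and its internal states settle to functions of local data, then $A_n\to\infty$ as the team grows at a fixed initial gap (Theorem 1).
2. Consider the convergent memoryless nearest-neighbour laws that are monotone and scale-invariant, a class containing the law of [1]. If the robots share one law, then $A_n\ge c\,n^{\gamma(\varepsilon)}$, where $\gamma(\varepsilon)$ is at least an absolute constant times $\varepsilon$ and tends to $1$ as $\varepsilon\to1$. Tuning the robots individually, which improves the scaling of vehicle platoons [12], still leaves a power law if gain times settling time is polynomial (Theorem 2). One linear law has $A_n\le n^\varepsilon$, so the order of the exponent is exact (Theorem 3).
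3. A nearest-neighbour law with one stored scalar per robot, and knowledge of $\varepsilon$, has $A_n\le1/(1-\varepsilon)$. This is asymptotically optimal. The law also bounds the gaps from below, which gives a collision guarantee for robots with physical dimensions (Theorem 4).

Section 2 formulates the problem. Section 3 proves the lower bounds and the matching upper bound. Section 4 presents the new control algorithm, and Section 5 concludes.

## 2 Problem Formulation

The radial and vertical motions can be decoupled from the angular motion [1, 3], so only the motion along the circle is considered. Let $x_i$ be the arc-length position of robot $i$ in the frame that rotates at the desired angular speed. Indices are cyclic and $n\ge3$. Gap $i$ lies between robots $i$ and $i+1$ and has length $\Delta_i$. Then
$$\dot x_i=u_i,\qquad \dot\Delta_i=u_{i+1}-u_i. \tag{1}$$

Robot $i$ has utility $\mu_i(t)$. The two formation guidelines of [1] ask for $\Delta_i$ to be proportional to the weight
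$$d_i=\tfrac12(\mu_i+\mu_{i+1})\qquad\text{or}\qquad d_i=\mu_i,$$
respectively. All our results hold for either choice. We call $p_i=\Delta_i/d_i$ the *exposure* of gap $i$. Under the first guideline, it is proportional to the time that the two adjacent robots need to close the gap. The desired spacing is reached when every exposure equals
$$p^*=\sum\nolimits_i\Delta_i\Big/\sum\nolimits_i\mu_i .$$
In this notation, the law of [1] is
$$u_i=k\,\frac{d_{i-1}d_i}{d_{i-1}+d_i}\,(p_i-p_{i-1}). \tag{2}$$

Fix $\varepsilon\in(0,1)$ and put $K=1/(1-\varepsilon)$.

**Definition 1 (Wear and Amplification).** In a *wear schedule*, every utility starts at $1$ and drops at most once, to $1-\varepsilon$. A robot whose utility has dropped is *worn*. The team starts equally spaced, and the initial gap is the unit of length. The *amplification* $A_n$ of a law is the supremum of $\Delta_i(t)$ over all gaps, times and wear schedules.

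The desired gaps never exceed $K$. A team that does not adapt at all keeps every exposure at most $K$. An adaptive team admits exposures of $A_n$ or more in the worst case.

**Definition 2 (Forgetful Law).** Let each robot have a finite-dimensional, possibly empty, internal state $\xi_i$, and let
$$u_i=U\big((\Delta_j,\xi_j,\mu_j)_{|j-i|\le r}\big),\qquad \dot\xi_i=V\big((\Delta_j,\xi_j,\mu_j)_{|j-i|\le r}\big).$$
The range $r$ and the functions $U,V$ do not depend on $i$ or $n$, and $U,V$ are globally Lipschitz in $(\Delta,\xi)$. The law is *forgetful* if there is a function $X$ with the following property. For every $n>2r$, all constant utilities in $\{1,1-\varepsilon\}$ and every initial state with positive gaps,
$$\Delta_i(t)\to\Delta_i^*=d_ip^*,\qquad \xi_i(t)\to X\big((\Delta_j^*,\mu_j)_{|j-i|\le r}\big).$$
The *rest state* with gap $\delta$ is this limit for an unworn team of mean gap $\delta$. In Definition 1, the team starts in the rest state with gap $1$.

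The internal states may be velocities, actuator states, filtered utilities or leaky integrators. No linearity or monotonicity is assumed.

The second class generalizes the Metzler property, which is used in [1] to prove order preservation.

**Definition 3 (Metzler Law).** A *Metzler law* for $n$ robots has the form
$$u_i=F_i(p_{i-1},p_i;\ \mu_{i-1},\mu_i,\mu_{i+1}).$$
For fixed utilities, $F_i$ is locally Lipschitz on $(0,\infty)^2$, nonincreasing in its first argument and nondecreasing in its second. It satisfies $F_i(a,a)=0$, and it is scale-invariant: $F_i(\theta a,\theta b)=\theta F_i(a,b)$ for $\theta>0$. We also require that all exposures converge to $p^*$, for all constant utilities in $\{1,1-\varepsilon\}$ and all positive initial gaps. The functions $F_i$ may depend on $n$ and $\varepsilon$.

The *gain* $\ell$ is the maximum of $|F_i(a,b)|$ over all $i$, all these utilities and $a,b\in[\frac12,1]$. The *settling time* $\tau$ is the longest time, over these constant utilities, that $\max p/\min p$ takes to fall from at most $2$ to at most $1+\varepsilon/16$.

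**Remark 1.** Suppose that $n\ge6$ robots share a linear memoryless nearest-neighbour law that vanishes at the desired spacing. Then $u_i=c(\mu_{i-1},\mu_i,\mu_{i+1})(p_i-p_{i-1})$. This system is self-adjoint with respect to the weights $d_i$, so convergence requires $\sum_i c_i(p_i-p_{i-1})^2>0$ for nonconstant $p$. Placing one triple of utilities twice on the ring, and letting $p$ jump at those two robots only, shows that $c>0$. Hence every convergent law of this form is a Metzler law. The law (2) belongs to both classes.

## 3 Limits of Utility-based Circumnavigation Control Algorithms

Both lower bounds use the same mechanism. When the robots around an unworn block wear out, the block takes over part of their arc and its gaps grow. Far from its ends, the block then looks like an unworn team on a larger circle, so the step can be repeated inside it. A similar nesting of intervals appears in the lower bound of Fan and Lynch for clock synchronization [13].

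**Notations.** Logarithms are natural unless a base is shown, and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change from line to line. In Section 3.1 they may depend on the law and on $\varepsilon$.

### 3.1 Forgetful Laws

A law as in Definition 2 also defines a flow on bounded states indexed by $\mathbb Z$. Solutions on rings are its periodic solutions. On $\mathbb Z$ we use schedules with finitely many switching times.

**Lemma 1.** *Consider two solutions on $\mathbb Z$ whose initial states are bounded by $B$. Suppose that, at all sites $|i|\le R$, their utilities agree on $[0,T]$ and their initial states differ by at most $e^{-R}$. Then their values of $\Delta_0$ differ by at most $C(1+B)e^{CT-R}$ on $[0,T]$.*

*Proof.* By the Lipschitz condition, both solutions are bounded by $(1+B)e^{Ct}$. Let $D(t)$ be the supremum over $i$ of $e^{-|i|}$ times their difference at site $i$. Then $D(0)\le(1+2B)e^{-R}$. The equation at a site involves only the sites within distance $r+1$, and the two equations coincide for $|i|\le R-r-1$. Therefore
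$$D(t)\le D(0)+C\int_0^t\big(D(s)+(1+B)e^{Cs-R}\big)\,ds,$$
and Gronwall's inequality gives the claim. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every forgetful law, $A_n\to\infty$ as $n\to\infty$.*

*Suppose in addition that $U,V$ are positively homogeneous of degree one in $(\Delta,\xi)$. Suppose also that, for some $\alpha\ge1$ and all constant utilities in $\{1,1-\varepsilon\}$, the solution from the rest state with gap $1$ is within $Cn^\alpha\exp(-t/(Cn^\alpha))$ of its limit in the maximum norm. Then*
$$A_n\ge c\,(\log n)^{\varepsilon/(2\log(\alpha+1))}.$$

*Proof.* Let $W(\delta,T)$ be the supremum of $\Delta_0(t)$ over $t\le T$ and over wear schedules on $\mathbb Z$, starting from the rest state with gap $\delta$. Put $\Gamma=1/(1-\varepsilon/2)$.

Given an integer $R$, let $R'=R+r+1$. At time $0$, leave the robots $|i|\le R'$ unworn, wear the next $2R'+1$ robots, and repeat this pattern periodically. This is a ring in which exactly half of the robots are worn, so it converges with $p^*=\Gamma\delta$. At the sites $|i|\le R$, its limit coincides with the rest state with gap $\Gamma\delta$. The limit is bounded independently of $R$, because $X$ is evaluated on a finite set that does not depend on $R$.

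Wait until a time $t_R$ at which the state is within $e^{-R}$ of this limit. Then let the robots $|i|\le R$, which are still unworn, follow any wear schedule. By Lemma 1,
$$W(\delta,t_R+T)\ge W(\Gamma\delta,T)-C_\delta\,e^{CT-R}. \tag{3}$$
Let $R\to\infty$ and then $T\to\infty$. This gives $W(\delta,\infty)\ge W(\Gamma\delta,\infty)$. Hence $W(1,\infty)\ge W(\Gamma^k,\infty)\ge\Gamma^k$ for all $k$, and so $W(1,\infty)=\infty$.

A ring of $n$ robots can copy any schedule on the sites $|i|<n/2$. By Lemma 1 again,
$$A_n\ge W(1,T)-Ce^{CT-n/2}\qquad\text{for all }T. \tag{4}$$
This proves that $A_n\to\infty$.

Under the additional assumptions, $W(\Gamma,T)=\Gamma W(1,T)$, and we can take $t_R\le CR^{\alpha+1}$. For $T\ge1$, some $R\le CT$ makes the error in (3) at most $(\Gamma-1)/2$. Put $T_0=1$ and $T_{k+1}=CT_k^{\alpha+1}$. Induction gives
$$W(1,T_k)\ge\tfrac12(\Gamma^k+1),\qquad \log T_k\le C(\alpha+1)^k.$$
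Apply (4) with the largest $k$ for which $C(\alpha+1)^k\le\frac12\log n$. Since $\log\Gamma\ge\varepsilon/2$, the stated bound follows. ∎

**Remark 2.** Suppose instead that all robots start worn and each may be repaired once. The same proof applies with infima and with $\Gamma=(1-\varepsilon)/(1-\varepsilon/2)<1$. For large $n$, some gap can then be made smaller than any prescribed positive length.

### 3.2 Metzler Laws

A power law requires each block to be only a constant factor shorter than the previous one. The inner block must therefore fill before the accumulated length leaks away, although the law may be degenerate, asymmetric and different at each robot. We measure filling and leaking by one quantity, the speed of an interval, and shield the interval to be filled by others of comparable speed.

Write $g_i=-F_{i+1}$ for the flow of length from gap $i$ to gap $i+1$. It is nondecreasing in its first argument and nonincreasing in its second. While the utilities are constant,
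$$d_i\dot p_i=Q_i(p):=g_{i-1}(p_{i-1},p_i)-g_i(p_i,p_{i+1}). \tag{5}$$
Each $g_i(a,b)$ equals $a-b$ times a nonnegative, locally bounded factor. Thus $\min p$ does not decrease and $\max p$ does not increase under (5). Scale invariance and Dini's theorem then show that $\tau<\infty$. Wear only raises exposures, so $p\ge1$ under every wear schedule.

The next lemma states the $\ell^1$ contraction and the decrease of sign changes in the form that we need. Both principles are classical [14, 15].

**Lemma 2.** *Let $y$ be a positive solution of (5).*

*(a) Let $z$ be positive and locally Lipschitz in time. Suppose that, for almost every $t$, $d_i\dot z_i\le Q_i(z)-f_i$ whenever $z_i>y_i$. Then $E=\sum_id_i(z_i-y_i)_+$ satisfies $\dot E\le-\sum_{i:\,z_i>y_i}f_i$ almost everywhere. In particular, ordered solutions stay ordered.*

*(b) For each constant $P$, the number of sign changes of $y(t)-P$ around the ring, with zeros ignored, does not increase.*

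*Proof.* (a) Sum $Q_i(z)-Q_i(y)$ over the set $\{i:z_i>y_i\}$. Flows inside the set cancel. If $i$ is in the set and $i+1$ is not, the remaining term is $g_i(y_i,y_{i+1})-g_i(z_i,z_{i+1})\le0$. The terms at left ends are treated in the same way.

(b) Along the solution, $\dot y_i=c_i(t)(y_{i-1}-y_i)+c_i'(t)(y_{i+1}-y_i)$, with bounded measurable coefficients $c_i,c'_i\ge0$. The transition matrix of this linear system is a limit of products of maps that replace one coordinate by a convex combination of itself and one neighbour. Such a map inserts an intermediate value between two adjacent entries and deletes one of them, so it creates no sign change. A limit vector has no more sign changes than the vectors sufficiently close to it. ∎

We next construct profiles that decay at a prescribed rate. Cut the ring at gap $0$ and number the gaps $0,\dots,n$, where gap $n$ is a second copy of gap $0$. For $\nu>0$, let $\sigma_i(\nu)$ be the largest $\sigma\in(0,1)$ with $g_i(1,\sigma)=\nu$, or $0$ if there is none. The function $\sigma_i$ is nonincreasing.

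For a gap $b$ and a rate $\lambda>0$, define $\psi_i=\psi^\lambda(b,i)$ for $i\ge b$ by
$$\psi_b=1,\qquad \psi_{i+1}=\sigma_i(\nu_i)\,\psi_i,\qquad \nu_i=\frac{\lambda}{\psi_i}\sum_{k=b}^i d_k\psi_k .$$
If the sequence reaches $0$, it stays there. It is nonincreasing. By scale invariance, whenever $\psi_i>0$,
$$g_i(\psi_i,w)\le\lambda\sum_{k=b}^id_k\psi_k\qquad\text{for all positive }w\ge\psi_{i+1}, \tag{6}$$
with equality if $w=\psi_{i+1}$. Define $\psi^\lambda(b,i)$ for $i\le b$ in the same way, using the leftward flows.

The recursion $\nu_{i+1}=\nu_i/\sigma_i(\nu_i)+\lambda d_{i+1}$ is increasing in $\nu_i$ and in $\lambda$. Starting earlier or raising the rate therefore lowers every ratio $\psi_{i+1}/\psi_i$. In both directions we obtain
$$\psi^{\lambda'}(b',i)\le\psi^{\lambda'}(b',b)\,\psi^\lambda(b,i)\qquad\text{if }\lambda'\ge\lambda\text{ and }b\text{ lies between }b'\text{ and }i. \tag{7}$$

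A *cell* is an interval of gaps $I=[a,b]$ with $1\le a<b\le n-1$. It has $|I|=b-a+1$ gaps, and its robots are $a,\dots,b+1$. Let $\Psi_I^\lambda$ be the vector equal to $1$ on $I$, to $\psi^\lambda(a,i)$ for $i\le a$, and to $\psi^\lambda(b,i)$ for $i\ge b$.

**Lemma 3.** *Let $Z=\theta\Psi_I^\lambda$, where $\theta>0$ and $Z_0,Z_n\le1$. If a solution of (5) has $y(0)\ge\max(1,Z)$, then $y(t)\ge e^{-\lambda t}Z$ for all $t\ge0$.*

*Proof.* Put $z=\max(1,e^{-\lambda t}Z)$, which is well defined on the ring, and consider a gap with $z_i>1$. The truncation at $1$ does not affect a neighbour that is at least as high, and it can only raise a lower neighbour. By (6), the net outflow from gap $i$ is at most $\lambda d_iz_i$. Thus $d_i\dot z_i\le Q_i(z)$. Since $y\ge1$, Lemma 2(a) applies with $f=0$. ∎

The following constants depend only on $\varepsilon$:
$$\kappa=\min(K^{1/4},2),\qquad G=\frac K{\kappa^2},\qquad q=\Big\lceil\frac{2\log K}{\log\kappa}\Big\rceil,\qquad \beta=\frac{\log\kappa}{32\kappa^2(2q+1)(K-1)}.$$
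Note that $G\ge\sqrt K$, $\kappa^q\ge K^2$, $\beta<\frac12$ and $1+\varepsilon/16\le\kappa^{1/4}$.

A *pattern* on a cell $I=[a,b]$ is a choice of utilities in which all its robots are worn, except for a possibly empty interval of at most $\beta|I|$ robots. A pattern determines $\psi^\lambda(a,b)$ and $\psi^\lambda(b,a)$. Let $s^+(I)$ be the supremum of the rates $\lambda$ such that $\psi^\lambda(a,b)\ge1/\kappa$ for every pattern, or $0$ if there is no such rate. Define $s^-(I)$ likewise from $\psi^\lambda(b,a)$. The *speed* of $I$ is $s(I)=\max(s^+(I),s^-(I))$.

If $\lambda<s(I)$, there is a direction in which the profile stays at least $1/\kappa$ across $I$ for every pattern. If $\lambda>s(I)$, then for each direction some pattern makes the profile fall below $1/\kappa$. We say that such a pattern *blocks* that direction at rate $\lambda$.

**Lemma 4.** *(a) If $I'\subseteq I$ are cells, then $s(I)\le s(I')\le K\ell$.*

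*(b) If $n\ge24K$, some cell with $\lfloor n/(8K)\rfloor$ gaps has speed at least $(\log\kappa)/(4\tau)$.*

*Proof.* (a) A pattern on $I'$ extends to one on $I$ by wearing the remaining robots. By (7), the profile across $I$ is at most the profile across $I'$, so $s(I)\le s(I')$. If $\lambda>K\ell$, the first value $\nu_a=\lambda d_a$ exceeds $\ell\ge g_a(1,1/\kappa)$. The profile then falls below $1/\kappa$ in one step, and the same holds leftwards.

(b) Put $N=\lfloor n/(8K)\rfloor$. The cells $[1,N]$ and $[N+2,2N+1]$ have no robot in common. Let $\lambda$ exceed both their speeds. Choose patterns that block the leftward direction in the first cell and the rightward direction in the second. Start (5) from $y(0)=\max(1,\kappa\Psi^\lambda_{[N,N+2]})$. This vector is at most $\kappa\le2$, and it equals $1$ outside $[1,2N+1]$. Hence
$$\min y(\tau)\le p^*\le1+(\kappa-1)\frac{(2N+1)K}{n}\le1+\frac{\kappa-1}3\le\sqrt\kappa .$$
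Lemma 3 gives $\max y(\tau)\ge\kappa e^{-\lambda\tau}$. The definition of $\tau$ now yields $\sqrt\kappa\,e^{-\lambda\tau}\le\kappa^{1/4}$, that is, $\lambda\ge(\log\kappa)/(4\tau)$. ∎

For a cell of positive speed, the *level* $j(I)$ is the integer with $2^{j(I)}<s(I)\le2^{j(I)+1}$. Put $\Lambda(I)=2^{j(I)+2}$. At a given time, such a cell $B$ is *charged to* $P\ge1$ if

- all its robots are unworn and $p\ge P$ on $B$, and
- the vector $Y=(P/K)\Psi_B^{\Lambda(B)}$ satisfies $Y\le p$ and $Y_0,Y_n\le1$.

At time $0$, every cell of positive speed is charged to $1$. By Lemma 4(a) and (7), each subcell of a cell charged to $P$ is also charged to $P$. The next lemma is the main step.

**Lemma 5.** *Let $B=[a,b]$ be charged to $P$. Let $I_{-q},\dots,I_q$ be cells of equal level, listed from left to right, with $N\ge(16q+24)/\beta$ gaps each. Suppose that their sets of robots are disjoint and contained in $[a+2,b-1]$. Then some robots can be worn so that, at a later time, a cell $B'\subseteq I_0$ with $|B'|\ge\beta N/(8q+12)$ is charged to $GP$.*

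*Proof.* Let $j$ be the common level, and put $\lambda=2^j$ and $\Lambda=4\lambda$. Then $\lambda<s(I_k)<\Lambda$ for all $k$, and $\Lambda\ge\Lambda(B)$. We assume that $\lambda<s^+(I_0)$; the other case is the mirror image. Write $I_0=[a_0,b_0]$.

*Step 1: the wear.* Give $I_0$ the pattern in which its last $\lfloor\beta N\rfloor$ robots are unworn. Let $H$ be the set of gaps between these robots, so that $|H|\ge\beta N/2$. Give each other $I_k$ a pattern that blocks, at rate $\Lambda$, the direction leading away from $I_0$. Wear all remaining robots in $[a+2,b-1]$. The vector $Y$ does not depend on the robots in this range, so it is unchanged. Call the present time $0$.

Define $y(0)$ to be $KP$ on the gaps of $B$ whose two robots are both worn, $P$ on the other gaps of $B$, and $\max(1,Y)$ outside $B$. Then $1\le y(0)\le p(0)$, so the solution of (5) from $y(0)$ satisfies $1\le y(t)\le p(t)$. The vector $y(0)$ equals $KP$ on at most $2q+2$ intervals and is at most $P$ elsewhere. Since $1<G<K$, Lemma 2(b) shows that $y(t)-GP$ has at most $4q+4$ sign changes.

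*Step 2: each gap of $H$ is large for half of the time.* Fix $h\in H$ and define
$$Z_i=KP\cdot\begin{cases}\psi^\Lambda(a_0-1,i),&i\le a_0-1,\\ \psi^\lambda(a_0,i),&a_0\le i\le h,\\ \psi^\lambda(a_0,h)\,\psi^\Lambda(h,i),&i\ge h.\end{cases}$$
On $[a_0,h]$ we have $Z\ge KP/\kappa$, because $\lambda<s^+(I_0)$. By (7), $Z$ loses a factor of at least $\kappa$ across each blocking cell. Hence $Z\le KP\kappa^{-q}\le P/K$ at the gaps $a,a+1,b-1,b$. Using (7) once more gives $Z\le Y$ outside $B$.

Put $z=\max(1,e^{-\Lambda t}Z)$ and $E=\sum_id_i(z_i-y_i)_+$. At time $0$, $z$ can exceed $y$ only at the gaps in $[a+2,b-2]$ that have an unworn robot. There are at most $(2q+1)(\beta N+1)$ of these, so
$$E(0)\le2(2q+1)\beta N(K-1)P. \tag{8}$$

As in the proof of Lemma 3, $d_i\dot z_i\le Q_i(z)$ wherever $z_i>1$. At $h$ the profile is restarted, so the flow arriving from the left is a surplus. Thus $d_h\dot z_h\le Q_h(z)-f_h$, where
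$$f_h=e^{-\Lambda t}\lambda\sum_{k=a_0}^{h-1}d_kZ_k\ \ge\ \frac{\lambda NP}{2\kappa^2}\qquad\text{for }t<T:=\frac{\log\kappa}{\Lambda}.$$
Here we used $h-a_0\ge N/2$ and $d_k\ge1/K$. For $t<T$ we also have $z_h(t)>KP/\kappa^2=GP$. By Lemma 2(a), $E$ never increases, and it decreases at rate at least $\lambda NP/(2\kappa^2)$ whenever $t<T$ and $y_h(t)\le GP$. By (8), the set of these times has measure at most
$$\frac{4\kappa^2(2q+1)\beta(K-1)}{\lambda}=\frac{\log\kappa}{8\lambda}=\frac T2 .$$

*Step 3: a whole interval is large at once.* The solution $y$ does not depend on $h$. Averaging over $h$ gives a time $t<T$ at which $y_h(t)>GP$ for at least half of the gaps $h\in H$. Consider the maximal subintervals of $H$ on which $y(t)\ge GP$. By the bound on sign changes, at most $2q+3$ of them contain such a gap. One of them, $B'$, therefore has
$$|B'|\ge\frac{|H|}{4q+6}\ge\frac{\beta N}{8q+12}\ge2 .$$
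Its robots are unworn, and $p(t)\ge GP$ on it.

*Step 4: the bound outside $B'$.* Let $Z'=P\Psi^\Lambda_{B'}$. It is at most $P$ on $B$. As in Step 2, the blocking cells give $Z'\le Y$ outside $B$. Hence $y(0)\ge\max(1,Z')$ and $Z'_0,Z'_n\le1$. Since $\Lambda(B')\ge\Lambda$ and $G/K=\kappa^{-2}$, Lemma 3 gives
$$p(t)\ge\frac P\kappa\,\Psi^\Lambda_{B'}\ge\frac{GP}K\,\Psi_{B'}^{\Lambda(B')}.$$
The last vector is at most $1$ at the gaps $0$ and $n$. So $B'$ is charged to $GP$. ∎

Put
$$S_0=\frac{2(2q+1)(8q+12)}\beta,\qquad \gamma(\varepsilon)=\frac{\log G}{\log S_0}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that $\gamma(\varepsilon)\ge c_0\varepsilon$, and $\gamma(\varepsilon)\to1$ as $\varepsilon\to1$. There is a constant $c>0$, depending only on $\varepsilon$, such that the following hold for every $n$ and every Metzler law.*

*(a) If all robots use the same function $F$, then $A_n\ge c\,n^{\gamma(\varepsilon)}$.*

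*(b) If the functions $F_i$ are arbitrary and $\ell\tau\le n^\alpha$ with $\alpha\ge1$, then $A_n\ge c\,n^{\gamma(\varepsilon)/(6+6\log\alpha)}$.*

*Proof.* If $K\le16$, then $q=8$, $S_0$ is bounded by an absolute constant, and $\log G=\frac12\log K\ge\varepsilon/2$. If $K\ge16$, then $G=K/4$ and $K\le S_0\le CK\log^3K$, with $C$ absolute. This proves the claims about $\gamma$.

Since $A_n\ge1$, we may assume that $n\ge24K$. Fix an integer $m\ge1$, and put $M=2qm+1$ and $S=mS_0$. Start with the cell of Lemma 4(b). It is charged to $1$ and has at least $n/(16K)$ gaps.

Suppose that the current cell $B=[a,b]$ is charged to $P$ and that $|B|\ge2S$. Put $N=\lceil|B|/(2M)\rceil$, so that $\beta N\ge16q+24$. Because $M(N+1)\le|B|-3$, we can choose $M$ cells of $N$ gaps whose sets of robots are disjoint and lie in $[a+2,b-1]$. Their levels are at least $j(B)$. We make one of two steps.

- If $2q+1$ of these cells have the same level, apply Lemma 5. The new cell is charged to $GP$.
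- Otherwise at least $m+1$ different levels occur. Pass to a cell of level at least $j(B)+m$. It is charged to $P$.

In both cases the new cell has at least $|B|/S$ gaps, and the level does not decrease. We can therefore make at least $\log n/\log S-C$ steps, where from now on $C$ depends only on $\varepsilon$. An unworn gap has $\Delta_i=p_i$. Hence $A_n\ge G^L$, where $L$ is the number of steps of the first kind.

In case (a), cells of equal length have equal speed. With $m=1$, every step is of the first kind, and the bound follows.

In case (b), Lemma 4 shows that the level rises in total by at most $\log_2(\ell\tau)+C$. The number of steps of the second kind is thus at most $\alpha(\log_2n)/m+C$. Take $m=\lceil9\alpha^2S_0\rceil$. Then $m\ge3\alpha\sqrt S\ge3\alpha\log S$, and since $3\log2>2$,
$$L\ge\frac{\log n}{2\log S}-C .$$
Finally, $S\le10\alpha^2S_0^2$ gives $\log S\le3(1+\log\alpha)\log S_0$, which completes the proof. ∎

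**Remark 3.** In part (b), $\alpha$ may depend on $n$. A sequence of Metzler laws with bounded amplification must therefore have $\ell\tau\ge\exp(n^{c})$ for some $c>0$ and all large $n$. Part (a) needs no bound on the gain or the settling time.

The next theorem shows that the exponent in part (a) has the correct order. Its exponent corresponds to the lower bound in [11, eq. (1.10)]. We give a direct proof on the ring.

**Theorem 3.** *The Metzler law $u_i=k(p_i-p_{i-1})$, with $k>0$, has $A_n\le n^\varepsilon$. The same bound holds for all measurable utilities with values in $[1-\varepsilon,1]$.*

*Proof.* Let $(\mathcal Lv)_i=v_{i-1}-2v_i+v_{i+1}$. After rescaling time, $\dot\Delta=\mathcal L(c\Delta)$, where $c_i(t)=(1-\varepsilon)/d_i(t)\in[1-\varepsilon,1]$. Let $\pi_i(t)=(e^{t\mathcal L})_{0i}$ be the heat kernel of the ring. Its spectral expansion shows that $\pi_0\ge1/n$ and that $\eta=-\dot\pi_0/\pi_0\ge0$.

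The distance from $0$ of the walk generated by $\mathcal L$ is a birth and death chain. By the theorem of Karlin and McGregor [16], all $2\times2$ minors of its transition matrix $P_t$ are nonnegative. In particular, $P_t(0,0)P_t(l,i)\ge P_t(0,i)P_t(l,0)$. Averaging over $l$ with the weights $P_s(0,l)$ shows that $\pi_i(t)/\pi_0(t)$ is nondecreasing in $t$. Equivalently, $\mathcal L\pi\ge-\eta\pi$.

Put $v=\pi_0^{-\varepsilon}\pi$. For any number $c\in[1-\varepsilon,1]$,
$$\dot v_i-c(\mathcal Lv)_i=\pi_0^{-\varepsilon}\big[(1-c)(\mathcal L\pi)_i+\varepsilon\eta\pi_i\big]\ge0 .$$
Hence $\sum_i\Delta_i(t)v_i(T-t)$ is nonincreasing on $[0,T]$. Comparing its values at the endpoints gives $\Delta_0(T)\le\pi_0(T)^{-\varepsilon}\le n^\varepsilon$. The same argument applies to every gap. ∎

## 4 Anchor-based Circumnavigation Control Algorithm

The laws above fail because the robots inside an enlarged block retain no record of the mean gap. One scalar per robot supplies this record. Let robot $i$ store an offset $w_i$, and call $x_i-w_i$ its *anchor*. The gaps between the anchors are
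$$\zeta_i=\Delta_i-w_{i+1}+w_i .$$
The anchors follow the usual equal-spacing law, as in [3]. Each robot uses its anchor gap to limit its response to the exposures. Let $\chi_i$ be the nearest-point projection of $\mathbb R$ onto $[(\zeta_i)_+,K(\zeta_i)_+]$. For a gain $k>0$, the control law is
$$u_i=k\big(\chi_i(p_i)-\chi_i(p_{i-1})\big),\qquad \dot w_i=u_i-k(\zeta_i-\zeta_{i-1}). \tag{9}$$
It is Lipschitz and scale-invariant, and it uses data from the two neighbours only. It depends on $\varepsilon$, but not on $n$ or on the radius.

**Theorem 4.** *Consider the law (9) with positive initial gaps and measurable utilities with values in $[1-\varepsilon,1]$.*

*(a) If $w(0)=0$ and the initial gaps lie in $[\delta_-,\delta_+]$, where $\delta_->0$, then*
$$(1-\varepsilon)\,\delta_-\le\Delta_i(t)\le\frac{\delta_+}{1-\varepsilon}\qquad\text{for all }i\text{ and }t.$$
*No law that converges to the desired spacing can improve either factor for all $n$.*

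*(b) For any $w(0)$, the gaps remain positive. If the utilities are eventually constant, then $p_i-p^*$ and $u_i$ are $O(e^{-k\varepsilon t/(2n^2)})$ as $t\to\infty$.*

*Proof.* By (1) and (9), $\dot\zeta=k\mathcal L\zeta$, whatever the utilities are.

(a) By the maximum principle, each $\zeta_i$ stays in $[\delta_-,\delta_+]$. If $\Delta_i\ge K\delta_+$, then $p_i\ge K\delta_+$, and both $\chi_i$ and $\chi_{i+1}$ take their largest values at $p_i$. Then $u_i\ge0\ge u_{i+1}$, so $\dot\Delta_i\le0$. If $\Delta_i\le\delta_-/K$, then $p_i\le\delta_-$, and $\dot\Delta_i\ge0$ in the same way. This proves the bounds.

For optimality, start with unit gaps and wear all robots except two adjacent ones. The desired gap between these two tends to $K$ as $n\to\infty$. If only these two are worn, it tends to $1/K$.

(b) Each $\chi_i$ is nondecreasing and 1-Lipschitz. Hence $\dot\Delta_i\ge-2kK\Delta_i$ as long as all gaps are positive, and so they remain positive.

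Now let the utilities be constant. Let $\delta$ be the mean gap, and let $\chi$ be the projection onto $[\delta,K\delta]$. This interval contains $p^*$, and $|\chi_i-\chi|\le K|\zeta_i-\delta|$. Put $\eta_i=\Delta_i-d_ip^*$, and let $v$ be the vector of zero mean with $v_{i+1}-v_i=\eta_i$. In the Euclidean norm, summation by parts gives
$$\frac12\frac d{dt}\|v\|^2=\sum_iv_iu_i\le-k\sum_i\eta_i\big(\chi(p_i)-p^*\big)+2kK\|v\|\,\|\zeta-\delta\mathbf 1\|. \tag{10}$$

Every term $\eta_i(\chi(p_i)-p^*)$ is nonnegative. One endpoint of $[\delta,K\delta]$ is at distance at least $b=(K-1)\delta/2$ from $p^*$. For the indices with $p_i$ on that side of $p^*$, the term is at least
$$|\eta_i|\min(|\eta_i|,b)\ge\frac{b\,\eta_i^2}{|\eta_i|+b}.$$
Since $\sum_i\eta_i=0$, these $|\eta_i|$ add up to $D=\frac12\sum_i|\eta_i|\le n\delta$. The function $x\mapsto bx^2/(x+b)$ is convex on $[0,\infty)$ and vanishes at $0$. Jensen's inequality therefore gives
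$$\sum_i\eta_i\big(\chi(p_i)-p^*\big)\ge\frac{D^2}n\cdot\frac b{\delta+b}\ge\frac{\varepsilon D^2}{2n}\ge\frac{\varepsilon\|v\|^2}{2n^2},$$
where the last step uses $|v_i|\le D$.

The mean of $\zeta$ is $\delta$, so $\|\zeta-\delta\mathbf 1\|$ decays at rate at least $4k\sin^2(\pi/n)\ge16k/n^2$. By (10), $\|v\|=O(e^{-k\varepsilon t/(2n^2)})$. The same bound follows for $p_i-p^*$, and for $u_i$ because $|u_i|\le k|p_i-p_{i-1}|$. ∎

**Remark 4.** In the limit, $w_{i+1}-w_i=\Delta_i-\delta$. The offsets thus encode the mean gap, which is not a function of the nearby gaps and utilities, and so Theorem 1 does not apply. If $\delta$ is given to the robots in advance, they can use $\chi$ in place of $\chi_i$ and store nothing. That law is not scale-invariant, and it is designed for one value of the mean gap. The lower bounds therefore measure the cost of having no such reference length.

**Remark 5.** Collision avoidance for robots with physical dimensions is left open in [1]. Theorem 4 gives a sufficient condition that holds under arbitrary variation of the utilities in $[1-\varepsilon,1]$. Since (9) is scale-invariant, it can be applied to the angular gaps and combined with the radial and vertical laws of [1]. All radii then stay at least $\rho_-$, the minimum of the initial radii and the desired radius. If $w(0)=0$ and $\delta_-$ is the smallest initial angular gap, any two robots remain at distance at least $2\rho_-\sin((1-\varepsilon)\delta_-/2)$. Spherical robots of smaller diameter never collide.

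## 5 Concluding Remarks and Future Work

This paper shows that convergence to a utility-based spacing does not by itself keep a target entrapped. Under every forgetful law, arbitrarily slight wear can open arbitrarily large holes in a large enough team. For Metzler laws shared by all robots, the best possible amplification lies between $c\,n^{c_0\varepsilon}$ and $n^\varepsilon$. One anchor offset per robot reduces it to the asymptotically optimal value $1/(1-\varepsilon)$.

The lower bounds are asymptotic and concern worst-case schedules. Their constants are not optimized: for small $\varepsilon$ the proof gives $\gamma(\varepsilon)\approx\varepsilon/31$, so they say nothing about a team of a few robots. The exact optimal exponent for Metzler laws remains open, as does the question of whether every forgetful law obeys a power law. Teams whose members join or quit are not treated here.
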